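\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\GIC}{GIC}
\DeclareMathOperator{\AIC}{AIC}
\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\KL}{KL}
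\DeclareMathOperator{\Bh}{Bh}

\title{Generalized Information Criteria for Arbitrary Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information criteria for structured models are usually derived by counting models or by assuming that the regularizer is decomposable. We show that one penalty works for every regularizer: the statistical dimension of its descent cone. In Gaussian regression with a fixed design, replace the number of parameters in Mallows' criterion by the statistical dimension of the image of this cone under the design. The resulting criterion satisfies an oracle inequality, with no extra term for the number of models. Every multiplier above $1.91$, including the classical value $2$, works for all regularizers, and no multiplier below $4/\pi$ does. We prove a similar inequality for $m$-estimators whose loss has sub-Gaussian increments and whose risk has quadratic curvature. Both results allow data-dependent candidates, such as a regularization path. For Lipschitz log-likelihoods on a bounded parameter set, curvature and eigenvalue conditions can be dropped at the price of a logarithmic factor, which is necessary in general. The proofs rest on a geometric theorem: for any regularizer, the parameters of statistical dimension at most $D$ obey, up to constants, the local Gaussian width and covering bounds of a single subspace of dimension $D$.
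\end{abstract}

\section{Introduction}

\subsection{Overview}
This paper constructs an information criterion from an arbitrary regularizer and proves finite sample bounds for the estimator that it selects. A regularizer $\Phi$ expresses a notion of structure, such as few active variables, few active groups or low rank. An information criterion needs something more, namely a number that says how complex a given fit is. For a short list of linear models this number is the dimension. For large collections the dimension is too small, since the criterion must also pay for the search.

Mendes and Pinto \cite{MP} proposed to read the complexity off the regularizer. They take $\Phi$ to be a decomposable norm and charge each model subspace its squared compatibility constant. This raises a general question. Does \emph{every} regularizer determine a valid penalty, and if so, what is it?

We show that the answer is the \emph{statistical dimension} $\delta(\theta)$ of the descent cone of $\Phi$ at $\theta$. For convex $\Phi$, this is essentially the number of noiseless Gaussian measurements needed to recover $\theta$ by minimizing $\Phi$ \cite{ALMT,CRPW}. It depends only on the geometry at the single point $\theta$, and it does not refer to any list of competing models. Nevertheless it pays for the whole search, even over a continuum of models. In Gaussian regression it does so with the multiplier $2$ of Akaike and Mallows.

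\subsection{Literature review}
The criteria of Akaike \cite{Akaike}, Mallows \cite{Mallows} and Schwarz \cite{Schwarz} count parameters. They overfit on large collections, and corrections have been derived for variable selection \cite{FG,CC,KJ} and for rank selection \cite{BSW}, among other problems. The general theory of Barron, Birg\'e and Massart \cite{BBM,BM01} starts from a countable list of models, each with a dimension bound and a weight, where the weights satisfy a Kraft inequality. Birg\'e and Massart \cite{BM07} identify minimal penalties in this setting. The unified treatment of structured linear models in \cite{GVZ} also assumes a bound on the number of structures. In all these results, the list and its entropy have to be supplied for each problem.

A second line of work starts from the regularizer. Negahban et al.\ \cite{NRWY} bound the error of regularized $m$-estimators under decomposability and restricted strong convexity. Mendes and Pinto \cite{MP} define their Generalized Information Criterion (GIC) in that framework and study exact selection under a beta-min condition. Sardy, van Cutsem and van de Geer \cite{SCG} calibrate a criterion for sparse models through its zero-thresholding function. Error bounds for more general regularizers are given in \cite{BCFS,LFC}. They concern the regularized estimator with a suitably chosen tuning parameter, and do not provide a penalty for comparing arbitrary fits.

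The statistical dimension was studied in \cite{ALMT}, following the Gaussian width bounds of \cite{CRPW}. Oymak and Hassibi \cite{OH} show that $\sigma^2\delta(\theta^*)$ is the worst-case normalized denoising risk, multiplied by $\sigma^2$, of least squares constrained by $\Phi(\theta)\le\Phi(\theta^*)$, which requires knowing $\Phi(\theta^*)$. Bellec \cite{Bellec} proves oracle inequalities with this quantity for least squares over a fixed convex set. The closest precedent for its use as a penalty is Anraku's criterion \cite{Anraku}, which compares a fixed finite list of order restrictions. We are not aware of an earlier result showing that the statistical dimension controls the search over all parameter values.

\subsection{Contribution}
We address three questions. (a) Which penalty should be attached to a general regularizer? (b) How large must its multiplier be? (c) Which conditions on the loss and the design are needed?

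Theorem \ref{thm:size} answers (a). For any function $\Phi$, the set $\{\delta\le D\}$ has Gaussian width at most $r(\sqrt{1.91D}+13)$ inside every ball of radius $r$. Its covering numbers have exponent $D$, to leading order. The basic idea is to order the points by their value of $\Phi$, so that the cone at each point contains the directions to all lower points. Using only the highest point gives the bound $2r\sqrt D$, which would force a multiplier above $4$. To go below $2$ we average lower points along a rotation of Gaussian space.

Theorem \ref{thm:gauss} addresses (b) in Gaussian regression. The smallest multiplier that works for all regularizers lies between $4/\pi$ and $1.91$. We do not determine it exactly. Theorems \ref{thm:mest} and \ref{thm:bic} address (c). The first covers losses with sub-Gaussian increments and curved population risk. The second covers Lipschitz log-likelihoods on bounded sets, needs no curvature, and loses a logarithm. None of these results uses decomposability, convexity of $\Phi$ or restricted strong convexity of the empirical loss.

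Our guarantees are oracle inequalities for the error and the complexity of the selected fit. They are not statements of exact support recovery. As with best subset selection, minimizing the criterion over all parameters may be computationally hard. Corollary \ref{cor:path} covers minimization along a path.

\subsection{Notation}
Let $\Omega$ be a Euclidean space with norm $\|\cdot\|$, and let $B(u,r)$ be the closed ball with center $u$ and radius $r$. The letter $g$ denotes a standard Gaussian vector in the relevant space. The Gaussian width of a bounded set is $w(T)=\E\sup_{v\in T}\ip gv$. It is invariant under translations. The projection onto a closed convex set $A$ is $\Pi_A$. The symbols $c,C,C_1,\dots$ are positive absolute constants, unless a subscript shows a dependence on $K$ or $\epsilon$. We often use Gaussian concentration: if $F$ is $L$-Lipschitz, then each of the events $\pm(F(g)-\E F(g))\ge s$ has probability at most $e^{-s^2/(2L^2)}$.

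\section{Problem Formulation}
Let $\Theta\subseteq\Omega$ be a nonempty parameter set. A \emph{regularizer} is any function $\Phi:\Theta\to\R$. The main case is a norm on $\Theta=\Omega$.

\begin{definition}[Descent Cone]
The descent cone $\D(\theta)$ is the smallest closed convex cone that contains $\theta'-\theta$ for every $\theta'\in\Theta$ with $\Phi(\theta')\le\Phi(\theta)$.
\end{definition}

\begin{definition}[Statistical Dimension]
For a closed convex cone $A$, put
\[
\delta(A)=\E\|\Pi_Ag\|^2=\E\Big(\sup_{h\in A,\ \|h\|\le1}\ip gh\Big)^2 .
\]
We write $\delta(\theta)=\delta(\D(\theta))$. For a linear map $X:\Omega\to\R^n$ we write $\delta_X(\theta)=\delta\big(\overline{X\D(\theta)}\big)$.
\end{definition}

The statistical dimension of a subspace is its dimension. If $X$ is an isometry, then $\delta_X=\delta$. If $\Phi$ is convex on $\Omega$, every subgradient at $\theta$ has nonpositive inner product with $\D(\theta)$. This gives the standard bound \cite{CRPW,ALMT}
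\begin{equation}\label{eq:recipe}
\delta(\theta)\le\E\dist^2\big(g,\lambda\,\partial\Phi(\theta)\big),
\end{equation}
where $\lambda\ge0$ may depend on $g$.

\subsection{Generalized Information Criteria}
Let $\Loss$ be an empirical loss computed from $n$ observations. We consider
\begin{equation}\label{eq:gic}
\GIC(\theta)=\Loss(\theta)+a_n\,d(\theta).
\end{equation}
Here $d:\Theta\to[0,\infty)$ is any deterministic upper bound on $\delta$ or on $\delta_X$, as specified in each theorem. The exact statistical dimension is allowed, and so is any convenient formula obtained from \eqref{eq:recipe}.

This includes penalties of the type used in \cite{MP}. Suppose that $\Phi$ is a norm with dual norm $\Phi^*$, that $\M\subseteq\bar\M$ are subspaces, and that $\Phi(\theta+\gamma)=\Phi(\theta)+\Phi(\gamma)$ for $\theta\in\M$ and $\gamma\in\bar\M^\perp$. Let $\Psi(\bar\M)=\sup\{\Phi(u):u\in\bar\M,\|u\|\le1\}$ be the compatibility constant. If $\theta\in\M$ and $\Phi(\theta+h)\le\Phi(\theta)$, then $\Phi(\Pi_{\bar\M^\perp}h)\le\Phi(\Pi_{\bar\M}h)$, and hence $\Phi(h)\le2\Psi(\bar\M)\|h\|$. Therefore
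\[
\delta(\theta)\le4\,\Psi^2(\bar\M)\;\E\,\Phi^*(g)^2\qquad\text{for all }\theta\in\M .
\]
Thus the squared compatibility constant, multiplied by the squared dual norm of the noise, is one admissible choice of $d$.

\subsection{Regularized m-estimator}
In practice the criterion is often evaluated only on the path
\[
\widehat\theta(\lambda)\in\operatorname*{arg\,min}_{\theta\in\Theta}\{\Loss(\theta)+\lambda\Phi(\theta)\},\qquad\lambda>0,
\]
possibly after thresholding or refitting. These candidates depend on the data. For this reason we state Theorems \ref{thm:gauss} and \ref{thm:mest} as comparisons that hold for all pairs of parameters on a single event.

\section{Main Results}
\subsection{Assumptions}
No assumption is made on the regularizer in Theorems \ref{thm:size}--\ref{thm:bic}. Each theorem names the assumptions on the data that it uses.

\begin{assumption}[A1]
We observe $y=\mu+\sigma g\in\R^n$, with $\mu\in\R^n$ arbitrary and $\sigma>0$. The design $X:\Omega\to\R^n$ is a fixed linear map.
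\end{assumption}

\begin{assumption}[A2]
The functions $\Loss$ and $\E\Loss$ are continuous on $\Theta$. For some $\nu>0$, the process $W=\Loss-\E\Loss$ satisfies
\[
\P\Big(|W(\theta)-W(\theta')|>\nu\|\theta-\theta'\|\sqrt{u/n}\Big)\le2e^{-u}\qquad\text{for all }\theta,\theta'\in\Theta,\ u>0 .
\]
\end{assumption}

\begin{assumption}[A3]
There are $\theta^*\in\Theta$ and $\kappa>0$ such that the excess risk $\Ex(\theta)=\E\Loss(\theta)-\E\Loss(\theta^*)$ is at least $\kappa\|\theta-\theta^*\|^2$ on $\Theta$.
\end{assumption}

\begin{assumption}[A4]
The whole sample $Z$ has density $q$, and $(p_\theta)_{\theta\in\Theta}$ are positive densities for $Z$ with respect to the same measure. We have $\Theta\subseteq B(0,R)$ and
\[
|\log p_\theta(z)-\log p_{\theta'}(z)|\le\Lambda(z)\|\theta-\theta'\|,\qquad \E\Lambda(Z)\le\bar\Lambda ,
\]
where $0<\bar\Lambda<\infty$.
\end{assumption}

The model need not be correct in (A1) or (A4). Assumption (A3) concerns only the population risk. Assumption (A4) requires neither independence, convexity nor identifiability.

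\subsection{Size of the model classes}

\begin{theorem}[Width and Entropy]\label{thm:size}
Let $\Phi$ be any regularizer, and let $D\ge0$ and $r>0$.
\begin{enumerate}
\item[(a)] For every linear map $X:\Omega\to\R^n$, every nonempty subset $S$ of $\{X\theta:\delta_X(\theta)\le D\}$ that lies in a ball of radius $r$ satisfies
\[
w(S)\le r\big(\sqrt{1.91\,D}+13\big).
\]
\item[(b)] Let $\epsilon>0$, $0<\eta\le1$ and $\ell=\lceil(1+\eta)^2(\sqrt D+2)^2\rceil+1$. If a subset of $\{\theta:\delta(\theta)\le D\}$ lies in a ball of radius $r$ and its points are at mutual distances greater than $\epsilon$, then it has at most
\[
2\Big(1+\frac{9r}{\eta\epsilon}\Big)^{\ell}
\]
points.
\end{enumerate}
\end{theorem}

For comparison, a ball of radius $r$ in one subspace of dimension $D$ has width about $r\sqrt D$, and it contains at least $(r/\epsilon)^D$ points at mutual distances greater than $\epsilon$. The set in the theorem may be a union of uncountably many curved pieces. The bounds depend neither on their number nor on $\dim\Omega$.

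\subsection{Model Selection with GIC}
Under (A1) write $\RSS(\theta)=\|y-X\theta\|^2$ and
\[
\mathcal R(\theta)=\|X\theta-\mu\|^2+\sigma^2d(\theta).
\]

\begin{theorem}[Gaussian Regression]\label{thm:gauss}
Suppose that (A1) holds and $d\ge\delta_X$. Let $t\ge0$.
\begin{enumerate}
\item[(a)] Let $K>1.91$ and $\GIC(\theta)=\RSS(\theta)+K\sigma^2d(\theta)$. With probability at least $1-e^{-t}$, for all $\widehat\theta,\theta\in\Theta$ with $\GIC(\widehat\theta)\le\GIC(\theta)$,
\begin{equation}\label{eq:oracle}
\mathcal R(\widehat\theta)\le C_K\big\{\mathcal R(\theta)+\sigma^2(1+t)\big\}.
\end{equation}
The constant $C_K$ depends only on $K$.
\item[(b)] Let $\AIC(\theta)=n\log\RSS(\theta)+2d(\theta)$, which does not involve $\sigma$. There are absolute constants $c,C$ with the following property. If $n\ge C$ and $t\le cn$, then with probability at least $1-e^{-t}-2e^{-cn}$, inequality \eqref{eq:oracle} holds with constant $C$ for all $\widehat\theta,\theta$ such that $\AIC(\widehat\theta)\le\AIC(\theta)$ and $d(\widehat\theta),d(\theta)\le cn$.
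\item[(c)] Part (a) is false for $0\le K<4/\pi$. Take $\Theta=\R^n$, $X=I$, $\Phi=\|\cdot\|_\infty$, $d=\delta$ and $\mu=0$, so that $\mathcal R(0)=0$. With probability tending to one as $n\to\infty$, every minimizer of the GIC satisfies $\|\widehat\theta\|^2\ge c_K\sigma^2n$, where $c_K>0$.
\end{enumerate}
\end{theorem}

Suppose that $\mu=X\theta^*$ with $\theta^*\in\Theta$, and take $d=\delta_X$ and $K=2$. A minimizer of the GIC then has prediction error of order at most $\sigma^2\{\delta_X(\theta^*)+1+t\}$. It attains this rate without knowledge of $\Phi(\theta^*)$ and without a tuning parameter. Its own statistical dimension is of order at most $\delta_X(\theta^*)+1+t$.

\begin{theorem}[General $m$-Estimators]\label{thm:mest}
Suppose that (A2) and (A3) hold and $d\ge\delta$. There is an absolute constant $C$ such that the following holds for \eqref{eq:gic} whenever $a_n\ge C\nu^2/(\kappa n)$. For each $t\ge0$, with probability at least $1-e^{-t}$, all $\widehat\theta,\theta\in\Theta$ with $\GIC(\widehat\theta)\le\GIC(\theta)$ satisfy
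\[
\Ex(\widehat\theta)+a_nd(\widehat\theta)\le3\big\{\Ex(\theta)+a_nd(\theta)\big\}+2a_n(1+t).
\]
\end{theorem}

With a poorly conditioned design, $\delta_X$ can be much larger than $\delta$, and (A3) can fail. The next result uses $\delta$ itself, whatever the design. Let $\KL$ be the Kullback--Leibler divergence, and let $\Bh(q,p)=-2\log\int\sqrt{qp}$ be the Bhattacharyya divergence. For i.i.d.\ models and data, $\Bh$ is at least $n$ times the squared Hellinger distance of one observation.

\begin{theorem}[No Curvature Condition]\label{thm:bic}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that (A4) holds and $d\ge\delta$. Put $b=\log(e+\bar\Lambda R)$ and
\[
\BIC(\theta)=-\log p_\theta(Z)+Kb\,d(\theta).
\]
There is an absolute constant $C$ such that, if $K\ge C$, every estimator with $\BIC(\widehat\theta)\le\inf_\Theta\BIC+1$ satisfies
\[
\E\Bh(q,p_{\widehat\theta})\le\inf_{\theta\in\Theta}\big\{\KL(q,p_\theta)+Kb\,d(\theta)\big\}+Cb .
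\]
\item[(b)] Let $k\ge1$ and $N\ge\max(k,7)$ be integers. There are a norm $\Phi$ on a space of dimension $kN$, a design with $n=kN$ and $\|X\|_\op\le\sigma N^4$, and a set $T\subseteq B(0,2\sqrt k)$ on which $\delta\le6k$, with the following property. In the model $y=X\theta+\sigma g$, every estimator satisfies
\[
\max_{\theta\in T}\E\|X\widehat\theta-X\theta\|^2\ge\tfrac1{16}\,\sigma^2k\log N .
\]
\end{enumerate}
\end{theorem}

Consider $y=X\theta^*+\sigma g$ with $\sigma$ known and $\theta^*\in\Theta\subseteq B(0,R)$. Here $\Bh=\|X(\theta-\theta^*)\|^2/(4\sigma^2)$, and (A4) holds with $\bar\Lambda=\|X\|_\op(2\|X\|_\op R+\sigma\sqrt n)/\sigma^2$. Taking $d=\delta$ and $K=C$ in part (a) gives
\begin{equation}\label{eq:anydesign}
\E\|X(\widehat\theta-\theta^*)\|^2\le C_1\sigma^2\{\delta(\theta^*)+1\}\log\big(e+n+\|X\|_\op R/\sigma\big)
\end{equation}
for every regularizer and every design. In the example of part (b), the right side is at most a constant times $\sigma^2k\log N$. So the logarithm cannot be removed by any estimator. The LASSO does not in general attain fast rates of this kind without conditions on the design \cite{ZWJ}.

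For convex $\Phi$ there is also a deterministic statement in the form of the original criterion of \cite{MP}. Put $\Psi(\theta)=\dist(0,\partial\Phi(\theta))$. For the LASSO, the group LASSO and the nuclear norm, $\Psi^2(\theta)$ is the number of active variables, the number of active groups and the rank. It was used as a generalized cardinality for decomposable norms in \cite{EF}.

\begin{proposition}\label{prop:slope}
Let $\Phi$ be convex on $\Omega$, let $\lambda,\kappa>0$, and put $a_n=\lambda^2/\kappa$. Suppose that $\Delta=\widehat\theta-\theta^*$ satisfies
\begin{gather*}
\Loss(\widehat\theta)-\Loss(\theta^*)-\ip{\nabla\Loss(\theta^*)}\Delta\ge\kappa\|\Delta\|^2,\\
\Loss(\widehat\theta)+a_n\Psi^2(\widehat\theta)\le\Loss(\theta^*)+a_n\Psi^2(\theta^*).
\end{gather*}
Then
\[
\frac\kappa4\|\Delta\|^2+\frac{a_n}2\Psi^2(\widehat\theta)\le a_n\Psi^2(\theta^*)+\frac1\kappa\dist^2\big(-\nabla\Loss(\theta^*),\lambda\partial\Phi(\theta^*)\big).
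\]
\end{proposition}

This version requires a choice of $\lambda$. The penalty $\delta$ removes that choice, since it is bounded by \eqref{eq:recipe} for all $\lambda$ at once.

\subsection{Selecting the regularization parameter}

\begin{corollary}\label{cor:path}
Let $(\widetilde\theta(\lambda))_\lambda$ be any family in $\Theta$, depending on the data in any way, and let $\widehat\lambda$ minimize $\GIC(\widetilde\theta(\lambda))$. In the setting of Theorem \ref{thm:gauss}(a), with probability at least $1-e^{-t}$,
\[
\mathcal R(\widetilde\theta(\widehat\lambda))\le C_K\Big\{\inf_\lambda\mathcal R(\widetilde\theta(\lambda))+\sigma^2(1+t)\Big\}.
\]
In the setting of Theorem \ref{thm:mest}, the bound of that theorem holds for $\widetilde\theta(\widehat\lambda)$ with the infimum over the family on the right.
\end{corollary}
\begin{proof}
Apply the two theorems to each pair $(\widetilde\theta(\widehat\lambda),\widetilde\theta(\lambda))$.
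\end{proof}

No grid is needed, and there is no charge for the length of the path. The corollary compares the selected fit with the best fit on the path. It does not assert that the path contains a fit that is both accurate and of small statistical dimension.

\section{Examples}
The bounds on $\delta$ below are standard applications of \eqref{eq:recipe}; see \cite{CRPW,ALMT}. They are computed for $\Theta=\Omega$ and remain valid for smaller $\Theta$, where the cones are smaller. We use a consequence of Gaussian concentration: for $1$-Lipschitz $F$ and $s\ge0$,
\begin{equation}\label{eq:tail}
\E\big(F(g)-\E F(g)-s\big)_+^2\le2e^{-s^2/2}.
\end{equation}

\subsection{Generalized Linear Models with Group Sparsity}
Let $\Phi$ be the group LASSO norm with $G$ groups of size $m$, and let $\theta$ have $k\ge1$ active groups. Take $\lambda=\sqrt m+\sqrt{2\log(G/k)}$ in \eqref{eq:recipe}. Each active group contributes $m+\lambda^2$. By \eqref{eq:tail}, each inactive group contributes at most $2k/G$. So we may use $d(0)=0$ and
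\[
d(\theta)=k\Big\{m+\big(\sqrt m+\sqrt{2\log(G/k)}\big)^2+2\Big\}.
\]
For $m=1$ and $G/k\to\infty$ this is asymptotic to $2k\log(G/k)$, the familiar penalty for variable selection \cite{BM01,BM07}. We have obtained it without counting subsets.

Consider well-specified logistic regression with i.i.d.\ isotropic sub-Gaussian covariates, and let $\Theta$ be a ball of fixed radius containing $\theta^*$. The loss is Lipschitz in the linear predictor, so (A2) holds. The population Hessian is bounded below on $\Theta$, so (A3) holds. The constants depend only on the radius and the sub-Gaussian constant. If $\theta^*$ has $k$ active groups, Theorem \ref{thm:mest} bounds the squared error of a GIC minimizer by a multiple of
\[
\frac{k\{m+\log(G/k)\}+1+t}{n}.
\]
No upper limit on the size of the candidate models is imposed.

\subsection{Low rank matrix regression}
Let $\Phi$ be the nuclear norm on $p_1\times p_2$ matrices, and let $\theta$ have rank $k$. In \eqref{eq:recipe}, take $\lambda$ to be the operator norm of the block of $g$ orthogonal to the row and column spaces of $\theta$. It is independent of the rest of $g$, and $\E\lambda^2\le2(p_1+p_2)+1$. Hence
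\[
\delta(\theta)\le k(p_1+p_2)+k\,\E\lambda^2\le k(3p_1+3p_2+1).
\]
This has the order of the rank selection penalty in \cite{BSW}. With this choice of $d$ and $X=I$, the criterion is minimized by a truncated singular value decomposition. For trace regression with any fixed design and bounded $\Theta$, Theorem \ref{thm:bic} gives the rate $\sigma^2k(p_1+p_2)$ up to the logarithm in \eqref{eq:anydesign}.

\subsection{Beyond decomposable norms}
With the groups as above, consider the sparse group norm
\[
\Phi(\theta)=\omega_1\|\theta\|_1+\omega_2\sum_{j=1}^G\|\theta_{j}\|,\qquad\omega_1=\sqrt{2\log m},\quad\omega_2=1+\sqrt{2\log G},
\]
where $\theta_j$ is the $j$th group. It is not decomposable with respect to a support that splits a group. Let $\theta$ have $s$ nonzero coordinates in $k$ groups, and take $\lambda=1$ in \eqref{eq:recipe}.

The nonzero coordinates contribute at most $s+2s\omega_1^2+2k\omega_2^2$. A standard normal variable $\xi$ satisfies $\E(|\xi|-\omega_1)_+^2\le e^{-\omega_1^2/2}=1/m$, so the other coordinates of the active groups contribute at most $k$. For an inactive group, apply \eqref{eq:tail} to the norm of the soft-thresholded noise, whose mean is at most $1$. Each such group contributes at most $2/G$. Altogether, for $\theta\ne0$,
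\[
\delta(\theta)\le C\{s\log(em)+k\log(eG)\}.
\]
The criterion therefore charges for both levels of sparsity. More generally, any bound on the statistical dimension proved for noiseless recovery now gives a valid penalty.

Shape constraints are also covered. Take $\Theta$ to be the cone of nondecreasing vectors in $\R^n$ and $\Phi=0$. Then $\D(\theta)$ is the tangent cone. If $\theta$ has $k$ constant pieces, then $\delta(\theta)\le k\log(en/k)$, with this order attained for equal pieces \cite{Bellec}. In this problem a penalty of order $k\log\log(16n/k)$ suffices \cite{GHZ}. Thus the statistical dimension is valid for every regularizer, but it need not be the smallest valid penalty for a particular one.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:size}}

\begin{proof}[Proof of (a)]
The width of a bounded set is the supremum of the widths of its finite subsets. So we may take $S$ finite, and after a translation and a dilation we may assume $S\subseteq B(0,1)$. These operations do not affect the cones.

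For each point of $S$ choose one parameter with $\delta_X\le D$ that represents it. Order $S$ by the value of $\Phi$ at these parameters, breaking ties arbitrarily. We obtain a total order $\preceq$ and closed convex cones $A_v$, $v\in S$, such that
\begin{equation}\label{eq:order}
\delta(A_v)\le D,\qquad v'-v\in A_v\quad\text{whenever }v'\preceq v .
\end{equation}
Fix the constants
\[
J=10^8+1,\qquad\tau=10^{-4},\qquad\alpha=2.3 .
\]

\emph{Step 1: ordered subsets of almost full width.}
Let $f(g)$ be the almost surely unique maximizer of $\ip gv$ over $S$. For $0\le i\le J$, let $v_i$ be the least element of $S$ with $\P(f(g)\preceq v_i)\ge i/J$. Put
\[
S_i=\{v\in S:v_{i-1}\preceq v\preceq v_i\},\qquad1\le i\le J .
\]
Then $\P(f(g)\in S_i)\ge1/J$. If $j<i$, every element of $S_j$ precedes or equals every element of $S_i$.

The function $\max_S\ip gv-\max_{S_i}\ip gv$ is $2$-Lipschitz, and it vanishes with probability at least $1/J$. By Gaussian concentration its mean is at most $\sqrt{8\log J}<13$. So the maximizer $f_i(g)$ of $\ip gv$ over $S_i$ satisfies
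\[
\E\ip g{f_i(g)}\ge w(S)-13 .
\]
Define running averages by
\[
\bar f_2=f_1,\qquad\bar f_{i+1}=(1-\tau)\bar f_i+\tau f_i\quad(2\le i\le J).
\]
Each $\bar f_i$ is a convex combination, with deterministic weights, of $f_1,\dots,f_{i-1}$. In particular $\|\bar f_i\|\le1$ pointwise and $\E\ip g{\bar f_i(g)}\ge w(S)-13$.

\emph{Step 2: a direction in the cone.}
Let $g_0$ and $g$ be independent. Following the Maurey--Pisier interpolation \cite{Pisier}, put $g_\phi=g_0\cos\phi+g\sin\phi$. For $2\le i\le J$ define
\[
h_i=\frac1\alpha\int_0^\alpha\bar f_i(g_\phi)\,d\phi-f_i(g_0).
\]
By \eqref{eq:order} and convexity of the cones, $h_i\in A_{f_i(g_0)}$. This cone is independent of $g$. The Cauchy--Schwarz inequality therefore gives
\[
\E\ip g{h_i}\le\E\big[\|\Pi_{A_{f_i(g_0)}}g\|\,\|h_i\|\big]\le\sqrt{D\,\E\|h_i\|^2}.
\]
On the other hand, $g-g_\phi\sin\phi$ is centered and independent of $g_\phi$. Hence $\E\ip g{\bar f_i(g_\phi)}=\sin\phi\;\E\ip g{\bar f_i(g)}$. Also $\E\ip g{f_i(g_0)}=0$. Integrating in $\phi$, we obtain
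\begin{equation}\label{eq:key}
\frac{1-\cos\alpha}{\alpha}\,\big(w(S)-13\big)\le\sqrt{D\,\E\|h_i\|^2}.
\end{equation}
It remains to find an index $i$ for which $\E\|h_i\|^2$ is at most slightly larger than $1$.

\emph{Step 3: Hermite expansion.}
For a square integrable vector-valued function $F$ on Gaussian space, let $F^{(k)}$ be its component of Hermite degree $k$. If $g',g''$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, Mehler's formula states that
\[
\E\ip{F(g')}{H(g'')}=\sum_{k\ge0}\varrho^k\,\E\ip{F^{(k)}(g)}{H^{(k)}(g)} .
\]
Define symmetric bilinear forms $U$ and $V$ by replacing $\varrho^k$ on the right by
\[
U_k=\frac2{\alpha^2}\int_0^\alpha(\alpha-\phi)\cos^k\phi\,d\phi,\qquad V_k=\frac1\alpha\int_0^\alpha\cos^k\phi\,d\phi ,
\]
respectively. The cross-covariance of $g_\phi$ and $g_{\phi'}$ is $\cos(\phi-\phi')I$. Hence
\begin{equation}\label{eq:hnorm}
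\E\|h_i\|^2=U(\bar f_i,\bar f_i)-2V(\bar f_i,f_i)+\E\|f_i(g)\|^2 .
\end{equation}

We claim that $U_k\le2V_k$ for every $k\ge0$. We have
\[
2V_k-U_k=\frac2{\alpha^2}I_k,\qquad I_k=\int_0^\alpha\phi\cos^k\phi\,d\phi .
\]
For even $k$ the claim is clear. For $k=1$, we have $I_1=\alpha\sin\alpha+\cos\alpha-1>0.04$. For odd $k$, put $s_0=\alpha-\pi/2$ and substitute $s=|\phi-\pi/2|$. This gives
\[
I_k=\int_0^{\pi/2}\psi(s)\sin^ks\,ds,\qquad
\psi(s)=\begin{cases}-2s,&s\le s_0,\\ \pi/2-s,&s>s_0.\end{cases}
\]
The functions $\psi(s)$ and $\sin^{k-1}s-\sin^{k-1}s_0$ have a nonnegative product. So $I_k\ge I_1\sin^{k-1}s_0>0$, which proves the claim.

It follows that $U(\bar f_i,\bar f_i)\le2V(\bar f_i,\bar f_i)$. By \eqref{eq:hnorm},
\begin{equation}\label{eq:hbound}
\E\|h_i\|^2\le1+2V(\bar f_i,\bar f_i-f_i).
\end{equation}

\emph{Step 4: choice of the index.}
Since $|V_k|\le1$, we have $|V(F,F)|\le\E\|F(g)\|^2$. Put $z_i=V(\bar f_i,\bar f_i)\in[-1,1]$. Expanding $\bar f_{i+1}=\bar f_i+\tau(f_i-\bar f_i)$ gives
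\[
2V(\bar f_i,\bar f_i-f_i)=\frac{z_i-z_{i+1}}\tau+\tau V(f_i-\bar f_i,f_i-\bar f_i)\le\frac{z_i-z_{i+1}}\tau+4\tau .
\]
The average of the right side over $2\le i\le J$ is at most $2/((J-1)\tau)+4\tau=6\cdot10^{-4}$. By \eqref{eq:hbound}, some index has $\E\|h_i\|^2\le1.0006$. Finally,
\[
1.0006\Big(\frac\alpha{1-\cos\alpha}\Big)^2<1.0006\times1.9054<1.91 ,
\]
and \eqref{eq:key} gives $w(S)\le\sqrt{1.91D}+13$.
\end{proof}

\begin{proof}[Proof of (b)]
We combine the ordering with a volume comparison in measurement space. Such comparisons are used for sparse vectors in \cite{FPRU}, and a related converse for noisy compressed sensing appears in \cite{WV}.

Let $S\subseteq B(u,r)$ be a nonempty set as in the statement. It is finite. Let $\Gamma:\Omega\to\R^\ell$ be a standard Gaussian matrix. Gordon's theorem \cite{Gordon}, in the form of \cite[Proposition 3.3]{Tropp}, says that for a nonzero closed cone $A$ whose set of unit vectors has width $w_A$,
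\[
\P\Big(\min_{h\in A,\ \|h\|=1}\|\Gamma h\|\ge\sqrt{\ell-1}-w_A-s\Big)\ge1-e^{-s^2/2}.
\]
For $A=\D(\theta)$ with $\theta\in S$, we have $w_A\le\sqrt D$. Put $\beta=\sqrt{\ell-1}-\sqrt D-2$. The choice of $\ell$ gives $\beta\ge\frac\eta2\sqrt{\ell-1}$ and $\ell\ge5$.

Call $\theta\in S$ \emph{good} if $\|\Gamma h\|\ge\beta\|h\|$ for all $h\in\D(\theta)$, and $\|\Gamma(\theta-u)\|\le2r\sqrt\ell$. By Gordon's theorem and Markov's inequality, each point is good with probability at least $1-e^{-2}-\frac14>\frac12$. Fix a matrix $\Gamma$ for which at least half of the points are good.

Let $\theta,\theta'$ be distinct good points, labelled so that $\Phi(\theta')\le\Phi(\theta)$. Then $\theta'-\theta\in\D(\theta)$, so $\|\Gamma\theta-\Gamma\theta'\|>\beta\epsilon$. The images of the good points are thus $\beta\epsilon$-separated in a ball of radius $2r\sqrt\ell$ in $\R^\ell$. Comparing volumes,
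\[
\frac{|S|}2\le\Big(1+\frac{4r\sqrt\ell}{\beta\epsilon}\Big)^\ell\le\Big(1+\frac{9r}{\eta\epsilon}\Big)^\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
By scaling we may take $\sigma=1$. Write $\rho(\theta)=\|X\theta-\mu\|$. The next lemma follows from Theorem \ref{thm:size} by the usual peeling argument \cite{BM01}.

\begin{lemma}\label{lem:uniform}
For each $\epsilon>0$ there is $C_\epsilon$ such that, with probability at least $1-e^{-t}$, all $\theta\in\Theta$ satisfy
\[
2|\ip g{X\theta-\mu}|\le2\rho(\theta)\sqrt{1.91\,d(\theta)}+\epsilon\{\rho^2(\theta)+d(\theta)\}+C_\epsilon(1+t).
\]
\end{lemma}
\begin{proof}
For integers $j,k\ge1$ put
\[
T_{jk}=\{X\theta-\mu:d(\theta)\le j,\ \rho(\theta)\le k\},\qquad u_{jk}=t+2\log(4jk).
\]
If $T_{jk}$ is nonempty, each of the two functions $\sup_{v\in T_{jk}}\pm\ip gv$ is $k$-Lipschitz. By Theorem \ref{thm:size}(a), its mean is at most $k(\sqrt{1.91j}+13)$. Since $2\sum_{j,k}e^{-u_{jk}}\le e^{-t}$, Gaussian concentration shows that with probability at least $1-e^{-t}$,
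\[
\sup_{v\in T_{jk}}|\ip gv|\le k\big(\sqrt{1.91j}+13+\sqrt{2u_{jk}}\big)\qquad\text{for all }j,k .
\]
Given $\theta$, write $\rho=\rho(\theta)$ and $d=d(\theta)$, and take $j=\lfloor d\rfloor+1$ and $k=\lfloor\rho\rfloor+1$. Then
\[
k\sqrt{1.91j}\le\rho\sqrt{1.91d}+1.4(\rho+\sqrt d+1),\qquad k\sqrt{2u_{jk}}\le\epsilon'k^2+\frac{u_{jk}}{2\epsilon'}
\]
for any $\epsilon'>0$. Each of $\rho$, $\sqrt d$ and $\log(4jk)$ is at most an arbitrarily small multiple of $\rho^2+d$ plus a constant. Choosing first $\epsilon'$ and then these multiples small enough proves the lemma.
\end{proof}

\begin{proof}[Proof of (a)]
We have $\RSS(\theta)=\|g\|^2+\rho^2(\theta)-2\ip g{X\theta-\mu}$. For $K>1.91$, the expression $\rho^2-2\rho\sqrt{1.91d}+Kd$ is a positive definite quadratic form in $(\rho,\sqrt d)$. Apply Lemma \ref{lem:uniform} with $\epsilon$ equal to half of its smallest eigenvalue. On the event of the lemma, all $\theta$ satisfy
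\begin{equation}\label{eq:twosided}
c_K\mathcal R(\theta)-C'_K(1+t)\le\RSS(\theta)+Kd(\theta)-\|g\|^2\le C'_K\{\mathcal R(\theta)+1+t\}.
\end{equation}
Use the lower bound at $\widehat\theta$ and the upper bound at $\theta$.
\end{proof}

\begin{proof}[Proof of (b)]
Work on the event where \eqref{eq:twosided} holds with $K=1.94$ and $0.99n\le\|g\|^2\le2n$. If $c$ is small enough, this event has the stated probability. Let $c_1,C_1$ be the constants in \eqref{eq:twosided}. For small $c$ and large $n$,
\[
\RSS(\widehat\theta)\ge0.99n-1.94cn-C_1(1+cn)\ge0.98n .
\]
Since $e^x\ge1+x$, it follows that
\[
\RSS(\widehat\theta)e^{2d(\widehat\theta)/n}\ge\RSS(\widehat\theta)+1.96\,d(\widehat\theta)\ge\|g\|^2+c_1\mathcal R(\widehat\theta)-C_1(1+t).
\]
If $c\le1/2$, then $e^{2d(\theta)/n}\le1+4d(\theta)/n\le3$. Hence
\[
\RSS(\theta)e^{2d(\theta)/n}\le\|g\|^2+8d(\theta)+3C_1\{\mathcal R(\theta)+1+t\}.
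\]
The inequality $\AIC(\widehat\theta)\le\AIC(\theta)$ says that the left side of the first of these two bounds is at most the left side of the second. The result follows.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\theta_1=(\|g\|_1/n)\operatorname{sign}(g)$. The descent cone of $\|\cdot\|_\infty$ at $\theta_1$ is an orthant, so $\delta(\theta_1)=n/2$. Therefore
\[
\GIC(\theta_1)=\|g\|^2-\|g\|_1^2/n+Kn/2 .
\]
By the law of large numbers, $\|g\|_1^2/n^2\to2/\pi$ in probability. Put $\gamma=\frac12(2/\pi-K/2)>0$. With probability tending to one, $\|g\|^2\le4n$ and every minimizer satisfies $\|g-\widehat\theta\|^2\le\|g\|^2-\gamma n$. Then $2\|g\|\|\widehat\theta\|\ge\gamma n$, so $\|\widehat\theta\|^2\ge\gamma^2n/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mest}}
\begin{proof}
We use Talagrand's comparison inequality \cite[Theorems 8.5.5 and 8.6.1]{Vershynin}. Under (A2), it states that for bounded $T\subseteq\Theta$ and $u>0$, with probability at least $1-2e^{-u}$,
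\[
\sup_{\theta,\theta'\in T}|W(\theta)-W(\theta')|\le\frac{C_1\nu}{\sqrt n}\big\{w(T)+\sqrt u\,\operatorname{diam}T\big\}.
\]
Put $s=\nu/(\kappa\sqrt n)$, so that $\nu s/\sqrt n=\kappa s^2$. For integers $j,k\ge1$ let
\[
T_{jk}=\{\theta^*\}\cup\{\theta\in\Theta:d(\theta)\le j,\ \|\theta-\theta^*\|\le ks\}.
\]
Adding the center $\theta^*$ increases the width by at most $ks$. So Theorem \ref{thm:size}(a), with $X$ an isometry, gives $w(T_{jk})\le ks(\sqrt{1.91j}+14)$.

Take $u=u_{jk}$ as in Lemma \ref{lem:uniform} and apply a union bound. With probability at least $1-e^{-t}$, for all $j,k$ and all $\theta\in T_{jk}$,
\[
|W(\theta)-W(\theta^*)|\le C_2\kappa s^2\,k\big(\sqrt j+\sqrt{u_{jk}}\big).
\]
Choose $j=\lfloor d(\theta)\rfloor+1$ and $k=\lfloor\|\theta-\theta^*\|/s\rfloor+1$. The elementary bounds used in Lemma \ref{lem:uniform} give
\[
|W(\theta)-W(\theta^*)|\le\frac\kappa2\|\theta-\theta^*\|^2+C_3\kappa s^2\{d(\theta)+1+t\}.
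\]
If $a_n\ge2C_3\kappa s^2=2C_3\nu^2/(\kappa n)$, then by (A3) the right side is at most $\frac12Q(\theta)+\frac12a_n(1+t)$, where $Q=\Ex+a_nd$. Since $\GIC(\theta)-\Loss(\theta^*)=Q(\theta)+W(\theta)-W(\theta^*)$, the inequality $\GIC(\widehat\theta)\le\GIC(\theta)$ implies
\[
\tfrac12Q(\widehat\theta)\le\tfrac32Q(\theta)+a_n(1+t).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:bic}}
\begin{proof}[Proof of (a)]
We use the argument of Barron and Cover \cite{BC}, with the code supplied by Theorem \ref{thm:size}(b). Take $\eta=1$ and $\epsilon=1/\bar\Lambda$ there. For each integer $j\ge1$, a maximal $\epsilon$-separated set partitions $\{j-1\le d<j\}$ into $N_j$ cells of diameter at most $2/\bar\Lambda$, where
\[
N_j\le2(1+9\bar\Lambda R)^{8j+34}.
\]
Give each of these cells the weight $L=\log N_j+j$. The sum of $e^{-L}$ over all cells of all layers is at most $1$. The weight of the cell containing $\theta$ is at most $C_1b\{d(\theta)+1\}$.

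The function $\Bh(q,p_\theta)$ is bounded on $\Theta$, because $p_\theta\ge p_{\theta_0}e^{-2R\Lambda}$ for any fixed $\theta_0\in\Theta$. In each cell $i$ choose a point $\theta_i$ at which this function is within $1$ of its supremum over the cell. Let $L_i$ be the weight of the cell, and put
\[
Y_i=\big(p_{\theta_i}(Z)/q(Z)\big)^{1/2}\exp\{\Bh(q,p_{\theta_i})/2\}.
\]
Then $\E Y_i=1$. By Jensen's inequality,
\[
\E\sup_i\Big\{\Bh(q,p_{\theta_i})-\log\frac{q(Z)}{p_{\theta_i}(Z)}-2L_i\Big\}\le2\log\sum_ie^{-L_i}\le0 .
\]
For $\theta$ in cell $i$, we have $\Bh(q,p_\theta)\le\Bh(q,p_{\theta_i})+1$ and $\log p_\theta(Z)\le\log p_{\theta_i}(Z)+2\Lambda(Z)/\bar\Lambda$. Hence, for $K\ge2C_1$,
\[
\E\Bh(q,p_{\widehat\theta})\le\E\big\{\log q(Z)+\BIC(\widehat\theta)\big\}+2C_1b+3 .
\]
For each fixed $\theta$, the expectation on the right is at most $\KL(q,p_\theta)+Kb\,d(\theta)+1$. Since $b\ge1$, this proves the claim.
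\end{proof}

\begin{proof}[Proof of (b)]
For $1\le j\le N$ let $u_j=(\cos(\pi j/N),\sin(\pi j/N))$, and let
\[
v_j=(u_j,N^{-3}e_j)\in\R^2\times\R^N ,
\]
where $e_j$ are the coordinate vectors. The $v_j$ are linearly independent. On their span $\Omega_0$, define the norm $\Phi_0(\sum_i\xi_iv_i)=\|\xi\|_1$.

A vector $h=\sum_i\xi_iv_i$ is in the descent cone at $v_j$ exactly when $\sum_{i\ne j}|\xi_i|\le-\xi_j$. Since $|\ip{u_i}{u_j}|\le\cos(\pi/N)$ for $i\ne j$, such a vector satisfies
\[
\|h\|\ge-\Big\langle\sum_i\xi_iu_i,u_j\Big\rangle\ge|\xi_j|\{1-\cos(\pi/N)\}\ge\frac{2|\xi_j|}{N^2}\ge\frac{\|\xi\|_1}{N^2}.
\]
Write $g=(g',g'')\in\R^2\times\R^N$. Then $\ip gh\le(\|g'\|+\|g''\|/N)\|h\|$. So the cone has statistical dimension at most $2(2+1/N)\le6$.

Take $\Omega=\Omega_0^k$, $\Phi(\theta)=\max_{l\le k}\Phi_0(\theta_l)$ and $T=\{v_1,\dots,v_N\}^k$. At a point of $T$, the descent cone is the product of the $k$ cones above. Thus $\delta\le6k$ on $T$, and $T\subseteq B(0,2\sqrt k)$. Let $X$ act on each block as $\frac12\sigma N^3\sqrt{\log N}$ times the projection onto $\R^N$. Then $\|X\|_\op\le\sigma N^4$, and $v_j$ is mapped to $\frac12\sigma\sqrt{\log N}\,e_j$.

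Put the uniform prior on $T$. The $k$ blocks are independent. In each block, the mutual information between the index $j$ and the data is at most $\frac18\log N$. By Fano's inequality, any guess of the index is wrong with probability at least $\frac78-\log2/\log N\ge\frac12$. Distinct means in a block are at distance $\sigma\sqrt{(\log N)/2}$. So the Bayes risk of each block is at least $\frac12\cdot\frac18\sigma^2\log N$. Summing over the blocks completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:slope}}
\begin{proof}
Let $z^*\in\partial\Phi(\theta^*)$ attain the distance $\zeta=\dist(-\nabla\Loss(\theta^*),\lambda\partial\Phi(\theta^*))$. Let $z$ be the element of least norm in $\partial\Phi(\widehat\theta)$. Monotonicity of the subdifferential gives $\ip{z^*}\Delta\le\ip z\Delta$. Hence
\[
-\ip{\nabla\Loss(\theta^*)}\Delta\le\{\zeta+\lambda\Psi(\widehat\theta)\}\|\Delta\|\le\frac{3\kappa}4\|\Delta\|^2+\frac{\zeta^2}\kappa+\frac{a_n}2\Psi^2(\widehat\theta).
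\]
The two hypotheses give $\kappa\|\Delta\|^2+a_n\Psi^2(\widehat\theta)\le a_n\Psi^2(\theta^*)-\ip{\nabla\Loss(\theta^*)}\Delta$. Combining the two inequalities proves the result.
\end{proof}

\end{document}
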